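# The moments forced by a rate of ergodicity for random-walk-type Markov chains

Claude

*Autonomous unpublished manuscript*

Suppose that the jump lengths of a Markov chain on $\mathbb R^d$ are stochastically dominated by a fixed positive integer-valued random variable. We ask which moments the invariant distribution must have if the chain is ergodic at a given rate, both in general and under reversibility. One formula covers every jump distribution and a class of rates that includes the polynomial, stretched exponential and geometric ones. It needs no drift condition. The formula is exactly best possible for polynomial rates. For the other subgeometric rates in the class, and for sufficiently slow geometric rates, it is best possible up to the value of one constant. In particular, if a reversible chain has jumps with bounded second moments and is polynomially ergodic of order $(\alpha,\beta)$, then its invariant distribution has a moment of order $\alpha+2\beta$. As an application we find the exact stretched exponential order of random walk Metropolis algorithms with Weibull-type targets on the half-line, for proposals with finite variance or power-law tails.

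*Keywords:* Markov chains; Metropolis algorithms; moments of the invariant distribution; reversibility; subgeometric ergodicity

## 1. Introduction

Throughout, $\mathbf X=(X_n)_{n\ge0}$ is a $\psi$-irreducible, aperiodic, positive recurrent Markov chain on a Borel subset of $\mathbb R^d$, with transition kernel $P$ and invariant distribution $\pi$. Our terminology is that of Meyn and Tweedie (1993). Fix $\alpha\ge0$ and put $f(x)=(1+|x|)^\alpha$. Given a rate function $r$, we call the chain *$(\alpha,r)$-ergodic* if there is a small set $C$ with $\pi(C)>0$ such that

$$\sup_{x\in C}\mathsf E_x\Big[\sum_{k=0}^{\tau_C-1}r(k)f(X_k)\Big]<\infty,\qquad \tau_C=\inf\{n\ge1:X_n\in C\}.\tag{1}$$

The choice $r(t)=(1+t)^\beta$ gives *polynomial ergodicity of order $(\alpha,\beta)$*, and $r(t)=\rho^t$ gives geometric ergodicity. For subgeometric $r$, condition (1) yields convergence in $f$-norm at rate $r$ (Tuominen and Tweedie 1994).

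A *rate function* will always be a continuous, non-decreasing, unbounded function $r$ on $[0,\infty)$ such that $r(0)=1$, $r(t)=O(e^t)$, and $\log r(t)$ is concave in $t$ and convex in $\log t$. Examples are $(1+t)^\beta$ with $\beta>0$, $\exp(\kappa t^\zeta)$ with $\kappa>0$ and $0<\zeta<1$, and $\rho^t$ with $1<\rho\le e$.

The chain is of *random walk type* if its increments form a tight family. Equivalently, there is a finite random variable $Y$ with

$$\mathsf P_x(|X_1-x|>z)\le\mathsf P(Y>z)\qquad\text{for all }x\text{ and all }z\ge0.\tag{2}$$

Rounding up, we take $Y$ to have values in $\{1,2,\dots\}$.

Jarner and Tweedie (2003) proved that geometric ergodicity of such a chain forces an exponential moment of $\pi$. They also proved that polynomial ergodicity of order $(\alpha,\beta)$ forces $\pi(|x|^{\alpha+\eta\beta})<\infty$, with $\eta=1$ if $\mathsf EY<\infty$, and with $\eta<1$ if $\mathsf P(Y>y)=O(y^{-\eta})$. To reach $1<\eta\le2$ they assumed bounded moments of order $\eta$ together with an inward drift of size $O(|x|^{1-\eta})$ at every distant point. For a Metropolis algorithm this is a strong regularity assumption on the target.

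Later work has followed several lines. Kamatani (2017) uses the geometric result on pseudometric spaces. Brešar and Mijatović (2024) and, in discrete time, Brešar *et al.* (2025) obtain lower bounds on convergence from a drift inequality for the reciprocal of a Lyapunov function and an estimate of exit probabilities. Their bounds hold at all times, but again need pointwise control of the drift, and the discrete-time paper leaves the detailed treatment of rates faster than polynomial aside. Liu *et al.* (2026) show that the non-reversible guided walk doubles the rate of the random walk Metropolis algorithm for power-law targets on $\mathbb R$. Andrieu *et al.* (2023) derive lower bounds by inserting test functions in weak Poincaré inequalities. Tail bounds have been deduced from such inequalities for diffusions by Barthe *et al.* (2005), with a logarithmic loss in the polynomial case, and from Poincaré inequalities for particular jump processes by Chen and Wang (2014).

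Here we look for the largest moment that follows from (1) and (2) alone, with or without reversibility. Take $p=2$ for reversible chains and $p=1$ for general ones, and define

$$T_p(L)=\frac1{\mathsf E[\min(1,Y/L)^p]},\qquad r^*(s)=\sup_{t\ge0}r(t)e^{-st},$$

$$\Phi_{p,a}(t)=\inf_{L\ge1}\ e^{at/L}\,r^*\Big(\frac1{aT_p(L)}\Big)\qquad(a>0).\tag{3}$$

As in Pruitt (1981), $T_p(L)$ should be read as the time needed to travel a distance $L$. In Section 2 we prove that $(\alpha,r)$-ergodicity implies

$$\int(1+|x|)^\alpha\,\Phi_{p,a}(|x|)\,\pi(dx)<\infty\tag{4}$$

for an explicit $a$ depending only on $\alpha$. Conversely, every non-decreasing weight that is integrable for all the chains in question is $O(t^\alpha\Phi_{p,72}(t))$. Both statements hold for every law of $Y$.

For polynomial rates the value of $a$ is immaterial. Section 3 shows that the optimal weight is then exactly $t^\alpha T_p(t)^\beta$, and that for reversible chains the drift conditions of Jarner and Tweedie can be deleted. Their results for non-reversible chains with small drift use information beyond (2) and are not superseded. Section 4 contains applications to Markov chain Monte Carlo.

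For $p=1$ we refine the pathwise comparison of Jarner and Tweedie. For $p=2$ that method is unavailable, since the chain may have a strong drift at many points. We use instead a recursion for the tail of $\pi$ built on cut-off functions. This idea goes back to Gromov and Milman (1983) and Aida *et al.* (1994). It is used in Theorem 8 of Barthe *et al.* (2005), who also suggest optimizing the parameter in their recursion. The spectral argument that passes from a decay rate to a Dirichlet form is as in Röckner and Wang (2001). The new ingredients are the treatment of arbitrary jump tails, a summation over scales that loses nothing, and the matching examples.

## 2. Geometric and subgeometric ergodicity

The function $T_p$ is continuous, non-decreasing and unbounded, it equals 1 on $(0,1]$, and $T_p(L)/L^p$ is non-increasing. The function $\Phi_{p,a}(t)$ is non-decreasing in $t$ and in $a$, and it is finite for $a\le1$.

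Write $\Delta r(n)=r(n+1)-r(n)$. We shall use the bounds

$$r^*(s)\le1+\sum_{n\ge0}\Delta r(n)e^{-sn}\quad(s>0),\qquad\sum_{n\ge0}\Delta r(n)e^{-2sn}\le4r^*(s)\quad(0<s\le1).\tag{5}$$

The first holds because $r(t)e^{-st}\le r(m+1)e^{-sm}$ for $m=\lfloor t\rfloor$. For the second, summation by parts bounds the left-hand side by $(1-e^{-2s})\sum_m r(m+1)e^{-2sm}\le(1+e^s)r^*(s)$.

For a set $C$ with $\pi(C)>0$, put

$$u(n)=\mathsf E_\pi[f(X_n);\,X_0,\dots,X_n\notin C].$$

The following form of Kac's formula links $u$ to (1).

**Lemma 2.1.** *The sequence $u$ is non-increasing, and*

$$\int_C\mathsf E_x\Big[\sum_{k=0}^{\tau_C-1}r(k)f(X_k)\Big]\pi(dx)=\pi(f)+\sum_{n\ge0}\Delta r(n)u(n).$$

*Proof.* Extend the stationary chain to negative times, and let $\sigma=\min\{k\ge0:X_{-k}\in C\}$. This is almost surely finite by recurrence and stationarity. Shifting time gives $u(n)=\mathsf E[f(X_0);\sigma>n]$, and shows that the left-hand side equals $\sum_kr(k)\mathsf E[f(X_0);\sigma=k]$. Now use $r(\sigma)=1+\sum_n\Delta r(n)1_{\{\sigma>n\}}$. $\square$

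Small sets of a random-walk-type chain are bounded (Jarner and Hansen 2000; see Lemma 2.1 of Jarner and Tweedie 2003). Thus (1) and (2) imply that, for some $R>0$,

$$C\subset\{|x|\le R\},\qquad\pi(f)<\infty,\qquad U:=\sum_{n\ge0}\Delta r(n)u(n)<\infty.\tag{6}$$

### 2.1. Reversible chains

In this subsection $T=T_2$, and

$$b=12(2+\alpha)^2,\qquad G(t)=\int_{|x|>t}f\,d\pi .$$

We also consider the mean total variation distance from stationarity,

$$\bar u(n)=\int\sup_A|P^n(x,A)-\pi(A)|\,\pi(dx),$$

which is non-increasing in $n$.

**Lemma 2.2.** *Let $\mathbf X$ be reversible and satisfy (2). Suppose that $\pi(f)<\infty$ and $C\subset\{|x|\le R\}$. If $t\ge R$ and $T(L)\ge b$, then*

$$G(t+L)\le\tfrac13G(t)+4\inf_{n\ge0}u(n)e^{bn/T(L)}.\tag{7}$$

*If $\alpha=0$ and the condition on $C$ is replaced by $G(R)\le\frac12$, then (7) holds with $\bar u$ in place of $u$.*

*Proof.* We may assume that $G(t)<3G(t+L)$. Let

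$$\varphi(x)=\min\{1,(|x|-t)^+/L\},\qquad g=\varphi f^{1/2}.$$

Then $g^2\le f$ and $\pi(g^2)\ge G(t+L)$. Suppose that $D=|x|-|y|>0$, and put $v=D/(1+|x|)$. We have

$$f^{1/2}(x)-f^{1/2}(y)=\{1-(1-v)^{\alpha/2}\}f^{1/2}(x)\le(1+\alpha)vf^{1/2}(x).$$

Since $\varphi(x)\le\min(1,|x|/L)$, the product $\varphi(x)v$ is at most $\min(1,D/L)$. So is $\varphi(x)-\varphi(y)$. Hence

$$0\le g(x)-g(y)\le(2+\alpha)f^{1/2}(x)\min(1,D/L)1_{\{|x|>t\}}.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$, and put $s=b/(4T(L))\le\frac14$. By reversibility and (2),

$$\langle g,g-Pg\rangle=\iint_{|y|<|x|}(g(x)-g(y))^2P(x,dy)\pi(dx)\le\frac{(2+\alpha)^2G(t)}{T(L)}\le s\,\pi(g^2).\tag{8}$$

The operator $Qh=1_{C^c}P(1_{C^c}h)$ is self-adjoint. Since $g$ vanishes on $C$, (8) gives $\langle g,Qg\rangle\ge(1-s)\pi(g^2)$. Given $n$, let $m\in\{n,n+1\}$ be even. Jensen's inequality for the spectral measure of $g$, followed by the Cauchy–Schwarz inequality, gives

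$$(1-s)^m\pi(g^2)\le\langle g,Q^mg\rangle=\mathsf E_\pi[g(X_0)g(X_m);X_0,\dots,X_m\notin C]\le\{\pi(g^2)u(m)\}^{1/2}.$$

Therefore $u(n)\ge u(m)\ge(1-s)^{2n+2}G(t+L)\ge\frac14e^{-4sn}G(t+L)$, which proves (7).

For the second assertion, $0\le g\le1$ and $\pi(g>0)\le\frac12$. So $\bar g=g-\pi(g)$ satisfies $\pi(\bar g^2)\ge\frac12\pi(g^2)$, and (8) gives $\langle\bar g,P\bar g\rangle\ge(1-2s)\pi(\bar g^2)$. By Jensen's inequality again,

$$\bar u(n)\ge\bar u(m)\ge\langle g,P^mg-\pi(g)\rangle=\langle\bar g,P^m\bar g\rangle\ge\tfrac12(1-2s)^{n+1}G(t+L)\ge\tfrac14e^{-4sn}G(t+L).\qquad\square$$

**Theorem 2.3.** *Let $\mathbf X$ be reversible and satisfy (2). If $\mathbf X$ is $(\alpha,r)$-ergodic, then (4) holds with $p=2$ and $a=1/\{70(2+\alpha)^2\}$. For $\alpha=0$, the same conclusion also follows from $\sum_n\Delta r(n)\bar u(n)<\infty$.*

*Proof.* We use only (6) and (7). The last assertion is therefore proved by reading $\bar u$ for $u$ and choosing $R$ with $G(R)\le\frac12$.

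*Step 1: the scales.* For $v>0$ let

$$J(v)=\log r^*(1/v)=\sup_{x\ge0}\{\log r(xv)-x\}\in[0,\infty].$$

This function is non-decreasing, lower semicontinuous and convex in $\log v$. It is finite for $v\le1$ and tends to infinity with $v$. Put $I(L)=J(T(L)/2b)$, and fix an integer $j_0\ge J(\frac12)$. For $j\ge j_0$ define

$$\ell_j=\max\{L:I(L)\le j\},\qquad s_j=\frac b{T(2\ell_j)},\qquad M_j=4\inf_{n\ge0}u(n)e^{s_jn}.$$

The maximum exists, and the choice of $j_0$ gives $T(\ell_j)\ge b$, so that $\ell_j>1$. The sequences $s_j$ and $M_j$ are non-increasing, and

$$r^*(2s_j)=e^{I(2\ell_j)}\ge e^j.\tag{9}$$

Let $t_{j_0-1}=R$ and $t_j=t_{j-1}+2\ell_j$. Lemma 2.2 gives

$$G(t_j)\le\tfrac13G(t_{j-1})+M_j.\tag{10}$$

*Step 2: summation.* Fix $N>j_0$. Let $\mu$ be the measure that places mass $M_j-M_{j+1}$ at $s_j$ for $j_0\le j<N$, and mass $M_N$ at $s_N$. Then $\mu([0,s])$ is either zero or equal to $M_j$ for some $j$ with $s_j\le s$. Thus $\mu([0,s])\le4u(n)e^{sn}$ for all $s$ and $n$. For $n\ge1$ it follows that

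$$\int e^{-2sn}\mu(ds)=\int_0^\infty2ne^{-2sn}\mu([0,s])\,ds\le8u(n),$$

and the bound $8u(n)$ clearly holds for $n=0$ too. Multiply by $\Delta r(n)$ and sum. Using $\sum_{i\le j}e^i\le2e^j$, (9) and (5), we get

$$\sum_{j=j_0}^Ne^jM_j\le2\int r^*(2s)\,\mu(ds)\le2(M_{j_0}+8U).$$

The right-hand side does not depend on $N$. Since $e<3$, multiplying (10) by $e^j$ and summing gives

$$\sum_je^jG(t_j)<\infty.\tag{11}$$

*Step 3: comparison with $\Phi_{2,a}$.* Fix $j\ge j_0$ and write $\ell=\ell_j$, $v=T(\ell)/2b$ and $\theta=j-J(v/e)$. Since $J(v)\le j$, we have $0\le J(v)-J(v/e)\le\theta$. Monotonicity and convexity then give $j-J(ve^{-z})\le(1+z)\theta$ for all $z\ge0$. For $L\le\ell$ we have $T(L)\ge(L/\ell)^2T(\ell)$, and so

$$j-I(L)\le\{1+2\log(\ell/L)\}\theta.$$

Now $\ell_i\ge L$ if and only if $I(L)\le i$, which holds for at most $1+j-I(L)$ of the indices $i\le j$. Hence

$$\sum_{i=j_0}^j\ell_i\le\int_0^\ell\{1+j-I(L)\}\,dL\le\ell(1+3\theta),$$

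that is, $t_j\le R+2\ell(1+3\theta)$. Take $L=\ell$ in (3). Since $a\le1/(2eb)$ and $6a\le1$,

$$\log\Phi_{2,a}(t_j)\le\frac{at_j}{\ell}+J(v/e)\le a(R+2)+\theta+(j-\theta)=a(R+2)+j.$$

The integral in (4) over $\{|x|>t_{j_0}\}$ is at most $\sum_j\Phi_{2,a}(t_{j+1})G(t_j)$, which is finite by (11). On the remaining ball the integrand is bounded. $\square$

### 2.2. General chains

We shall need the minimax theorem (Sion 1958). If $\Lambda$ is a compact interval and $\Gamma(z,\lambda)$ is continuous on $[0,\infty)\times\Lambda$, concave in $z$ and convex in $\lambda$, then $\min_\lambda\sup_z\Gamma=\sup_z\min_\lambda\Gamma$.

**Theorem 2.4.** *If $\mathbf X$ satisfies (2) and is $(\alpha,r)$-ergodic, then (4) holds with $p=1$ and $a=\frac14$.*

*Proof.* Let $S_n$ be a sum of $n$ independent copies of $Y$, and put

$$H(t)=1+\sum_{n\ge0}\Delta r(n)\mathsf P(S_n<t/2).$$

By (2), the total length of the first $n$ jumps is stochastically dominated by $S_n$. If $X_0=x$ with $|x|>2R$ and this length is less than $|x|/2$, then $X_0,\dots,X_n\notin C$ and $f(X_n)\ge2^{-\alpha}f(x)$. So (6) gives

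$$\int_{|x|>2R}f(x)H(|x|)\,\pi(dx)\le\pi(f)+2^\alpha U<\infty.$$

It is therefore enough to prove that $\Phi_{1,1/4}(t)\le2eH(t)+r^*(1)$ for large $t$.

The function $\chi(\lambda)=\mathsf E\min(1,\lambda Y)=1/T_1(1/\lambda)$ is continuous and concave. Choose $\lambda_0\in(0,1)$ with $\chi(\lambda_0)=\frac12$, take $t>4/\lambda_0$, and put $\Lambda=[4/t,\lambda_0]$. For $\lambda\in\Lambda$ we have $\mathsf Ee^{-\lambda Y}\ge1-\chi(\lambda)\ge e^{-2\chi(\lambda)}$. If $z\ge0$ satisfies $z\chi(\lambda)\le\lambda t/8$ and $n=\lfloor z\rfloor$, then

$$\mathsf P(S_n<t/2)\ge\mathsf Ee^{-\lambda S_n}-e^{-\lambda t/2}\ge e^{-2z\chi(\lambda)}(1-e^{-\lambda t/4})\ge\tfrac12e^{-2z\chi(\lambda)}.$$

Since $H(t)\ge r(n+1)\mathsf P(S_n<t/2)$, this shows that

$$r(z)e^{-2z\chi(\lambda)}\le2H(t)\qquad\text{whenever }\lambda\in\Lambda\text{ and }z\chi(\lambda)\le\lambda t/8.\tag{12}$$

Let $\Gamma(z,\lambda)=\log r(z)+\lambda t/4-4z\chi(\lambda)$. By (3) and the minimax theorem,

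$$\log\Phi_{1,1/4}(t)\le\sup_{z\ge0}\min_{\lambda\in\Lambda}\Gamma(z,\lambda).$$

Fix $z$. By continuity, one of three cases occurs.

- If $z\chi(\lambda)\le\lambda t/8$ at $\lambda=4/t$, then $e^{\Gamma(z,4/t)}\le2eH(t)$ by (12).
- If $z\chi(\lambda)=\lambda t/8$ for some $\lambda\in\Lambda$, then $e^{\Gamma(z,\lambda)}=r(z)e^{-2z\chi(\lambda)}\le2H(t)$ for that $\lambda$.
- If $z\chi(\lambda_0)>\lambda_0t/8$, then $\lambda_0t/4<z$, and $e^{\Gamma(z,\lambda_0)}\le r(z)e^{-z}\le r^*(1)$.

This proves the required bound. $\square$

### 2.3. Optimality

The function $\Phi_{p,72}$ is finite if $\log r(t)=o(t)$, and also if $r(t)=\rho^t$ with $\log\rho\le1/72$.

**Theorem 2.5.** *Fix $d$, $\alpha$, $r$, the law of $Y$ and $p\in\{1,2\}$, and suppose that $\Phi_{p,72}$ is finite. Let $w\ge0$ be non-decreasing, with*

$$\limsup_{t\to\infty}\frac{w(t)}{t^\alpha\Phi_{p,72}(t)}=\infty.$$

*Then there is an $(\alpha,r)$-ergodic chain on $\mathbb R^d$ that satisfies (2), is reversible if $p=2$, and has $\int w(|x|)\pi(dx)=\infty$.*

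*Proof.* Write $T=T_p$. We attach countably many arms to an atom at the origin. Each arm carries a geometric distribution, which is sampled by a Metropolis chain if $p=2$ and by the guided walk of Gustafson (1998) if $p=1$.

*One arm.* Let $L\ge1$ and $\gamma=e^{-1/L}$. Every step uses a fresh copy of $Y$, and the chain is killed if it moves to a level below 1.

For $p=2$ the states are the levels $y=1,2,\dots$, with weights $m(y)=(1-\gamma)\gamma^{y-1}$. With probability $\frac12$ the chain moves to $y-Y$. Otherwise it moves to $y+Y$ with probability $\gamma^Y$, and stays at $y$ with probability $1-\gamma^Y$. Put $V(y)=\gamma^{-y/2}$.

For $p=1$ the states are $(y,\pm)$, with weights $m(y,\pm)=\frac12(1-\gamma)\gamma^{y-1}$. From $(y,-)$ the chain moves to $(y-Y,-)$. From $(y,+)$ it moves to $(y+Y,+)$ with probability $\gamma^Y$, and otherwise to $(y,-)$. Put $V(y,-)=\gamma^{-y/2}$ and $V(y,+)=4\gamma^{-y/2}$.

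Let $Q$ be the resulting substochastic kernel, and let $\nu=m-mQ$. For $p=2$, the kernel $Q$ is in detailed balance with $m$, and $\nu(y)=\frac12m(y)\mathsf P(Y\ge y)$. For $p=1$, direct calculation gives $\nu(y,-)=0$ and $\nu(y,+)=m(y,+)\mathsf P(Y\ge y)$. In particular $mQ\le m$ in both cases.

Put $\xi=\gamma^{Y/2}$. For $p=2$, the ratio $QV/V$ is at most $\frac12\mathsf E(2\xi+1-\xi^2)$. For $p=1$, it is at most $\mathsf E\{\xi+(1-\xi^2)/4\}$. Since $1-\xi\ge\frac13\min(1,Y/L)$, in both cases

$$QV\le\{1-\tfrac12\mathsf E(1-\xi)^p\}V\le e^{-1/(18T(L))}V.$$

Also $V\ge1$ and $m(V)\le4(1+\gamma^{-1/2})\le11$. Hence $mQ^n1\le11e^{-n/(18T(L))}$.

Let $F=(1+y)^\alpha$ at level $y$. The Cauchy–Schwarz inequality and $mQ^n\le m$ give

$$mQ^nF\le\{m(F^2)\,mQ^n1\}^{1/2}\le c_\alpha L^\alpha e^{-n/(36T(L))},$$

where $c_\alpha$ depends only on $\alpha$. Writing $B(L)=r^*(1/(72T(L)))\ge1$, we obtain from (5) that

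$$m(F)+\sum_{n\ge0}\Delta r(n)\,mQ^nF\le5c_\alpha L^\alpha B(L).\tag{13}$$

*Choice of the arms.* For $j\ge1$ choose $t_j\ge1$ with $w(t_j)\ge4^jt_j^\alpha\Phi_{p,72}(t_j)$. There is an $L_j\in[1,t_j]$ with

$$e^{t_j/L_j}B(L_j)\le2e\,\Phi_{p,72}(t_j).\tag{14}$$

Indeed, take an $L$ that attains the infimum in (3) within a factor 2, and replace it by $t_j$ if it exceeds $t_j$; this works because $B$ is non-decreasing. Let $m_j,Q_j,\nu_j$ describe the arm with parameter $L_j$, and put

$$\omega_j=\frac{2^{-j-1}}{L_j^\alpha B(L_j)},\qquad\text{so that}\quad\sum_j\omega_j\le\tfrac12.$$

*The chain.* Place a state of level $y$ at the point $(y-\epsilon,0,\dots,0)$, using a different $\epsilon\in(0,\frac12)$ for each arm and sign. On arm $j$ the chain follows $Q_j$, and it jumps to $0$ instead of being killed. From $0$ it enters arm $j$ according to the measure $\omega_j\nu_j$, and it stays at $0$ with the remaining probability, which is at least $\frac12$. Every other point $x$ moves to $(1-1/|x|)^+x$.

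This chain is $\delta_0$-irreducible and aperiodic. Since $m_jQ_j+\nu_j=m_j$, its invariant distribution $\pi$ is proportional to $\delta_0+\sum_j\omega_jm_j$. For $p=2$ detailed balance also holds between $0$ and the arms, so the chain is reversible.

A jump from a non-zero point has length at most $Y$; note that a change of sign has length less than 1. At the origin,

$$\mathsf P_0(|X_1|>z)\le\sum_j\omega_j\nu_j(\text{level}>z)\le\mathsf P(Y>z).$$

Thus (2) holds. By Lemma 2.1 and (13), condition (1) holds with $C=\{0\}$.

Finally, the levels above $\lceil t_j\rceil$ in arm $j$ lie in $\{|x|\ge t_j\}$, and their $m_j$-mass is at least $e^{-1-t_j/L_j}$. By (14) and $L_j\le t_j$,

$$\int w(|x|)\,\pi(dx)\ge\tfrac23\,w(t_j)\,\omega_je^{-1-t_j/L_j}\ge\frac{2^j}{6e^2}$$

for every $j$. $\square$

We write $\asymp$ when the ratio of two functions is eventually bounded above and below by positive constants.

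**Corollary 2.6.** *Let $\alpha=0$ and suppose that $T_p(t)\asymp t^\eta$. Consider the chains satisfying (2) if $p=1$, and the reversible ones among them if $p=2$.*

(i) *Let $r(t)=\exp(\kappa t^\zeta)$ with $0<\zeta<1$, and put*

$$\delta=\frac{\eta\zeta}{1-\zeta+\eta\zeta}.$$

*There are constants $0<c<c'$ such that $\pi(\exp(c|x|^\delta))<\infty$ for every $(0,r)$-ergodic chain, whereas $\pi(\exp(c'|x|^\delta))=\infty$ for some such chain.*

(ii) *Let $r(t)=\rho^t$ with $0<\log\rho\le1/72$. The same statement holds with $|x|^\delta$ replaced by $(\log\rho)^{1/\eta}|x|$, and with $c,c'$ independent of $\rho$.*

*Proof.* In (i), $\log r^*(1/v)$ is a constant multiple of $v^{\zeta/(1-\zeta)}$. Hence, for every $a$,

$$\log\Phi_{p,a}(t)\asymp\inf_{L\ge1}\{t/L+L^{\eta\zeta/(1-\zeta)}\}\asymp t^\delta.$$

In (ii), $r^*(s)$ equals 1 for $s\ge\log\rho$ and is infinite otherwise. So for $a\le72$ we have $\Phi_{p,a}(t)=e^{at/L}$, where $L$ is the largest solution of $T_p(L)=1/(a\log\rho)$. Now apply Theorems 2.3–2.5. $\square$

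## 3. Polynomial ergodicity

For polynomial rates the gap between the constants in Section 2 disappears.

**Theorem 3.1.** *Let $\alpha\ge0$ and $\beta>0$, and let $w:[0,\infty)\to[0,\infty)$ be non-decreasing. Consider the chains satisfying (2) if $p=1$, and the reversible ones among them if $p=2$. The following are equivalent.*

(i) *Every such chain that is polynomially ergodic of order $(\alpha,\beta)$ has $\int w(|x|)\pi(dx)<\infty$.*

(ii) *$w(t)=O(t^\alpha T_p(t)^\beta)$ as $t\to\infty$.*

*Proof.* For $r(t)=(1+t)^\beta$ we have

$$e^{-1}(1+v)^\beta\le r^*(1/v)\le(1+v)^\beta\sup_{x\ge0}(1+x)^\beta e^{-x}.$$

Hence $\Phi_{p,a}(t)\asymp\inf_{L\ge1}e^{at/L}T_p(L)^\beta$ for each $a$. Taking $L=t$ bounds the infimum above by $e^aT_p(t)^\beta$. On the other hand, $T_p(L)\ge\min(1,L/t)^pT_p(t)$ and $\inf_{z\ge1}e^{az}z^{-p\beta}>0$. So $\Phi_{p,a}\asymp T_p^\beta$ for every $a$, and the result follows from Theorems 2.3–2.5. $\square$

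The identity $1/T_p(t)=pt^{-p}\int_0^ty^{p-1}\mathsf P(Y>y)\,dy$ gives the following orders of growth.

| Jumps | $T_1(t)$ (all chains) | $T_2(t)$ (reversible chains) |
|---|---|---|
| $\mathsf EY^2<\infty$ | $t$ | $t^2$ |
| $\mathsf P(Y>y)\asymp y^{-2}$ | $t$ | $t^2/\log t$ |
| $\mathsf P(Y>y)\asymp y^{-\eta}$, $1<\eta<2$ | $t$ | $t^\eta$ |
| $\mathsf P(Y>y)\asymp y^{-1}$ | $t/\log t$ | $t$ |
| $\mathsf P(Y>y)\asymp y^{-\eta}$, $0<\eta<1$ | $t^\eta$ | $t^\eta$ |
| $\mathsf P(Y>y)\asymp1/\log y$ | $\log t$ | $\log t$ |

The case $p=1$ contains Theorems 3.2 and 3.3 of Jarner and Tweedie (2003) and shows that they are optimal. It also shows that, for general chains, no bound of the form (2) yields more than $\alpha+\beta$ moments. For reversible chains, a moment bound on the inward displacement is enough.

**Theorem 3.2.** *Let $\mathbf X$ be reversible and of random walk type, and suppose that for some $0<\eta\le2$,*

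$$\sup_x\mathsf E_x\big[\{(|x|-|X_1|)^+\}^\eta\big]<\infty.\tag{15}$$

*If $\mathbf X$ is polynomially ergodic of order $(\alpha,\beta)$, then $\pi(|x|^{\alpha+\eta\beta})<\infty$.*

*Proof.* Let $K\ge1$ bound the supremum in (15), and put $T(L)=\max(1,L^\eta/K)$. This function has the properties of $T_2$ listed at the beginning of Section 2. Moreover, with $D=(|x|-|X_1|)^+$,

$$\mathsf E_x[\min(1,D/L)^2]\le1/T(L).$$

Thus (8) holds with this $T$. Nothing else about $T_2$ was used in Lemma 2.2 or Theorem 2.3, so (4) holds with $T$ in place of $T_2$ in (3). The calculation in the proof of Theorem 3.1 shows that the resulting weight is of order $t^{\alpha+\eta\beta}$. $\square$

The moment hypotheses (32) and (40) of Jarner and Tweedie (2003) each imply (15), the first with $\eta=2$. For reversible chains, their Theorems 3.6 and 3.7 therefore remain true without the drift hypotheses (31) and (39).

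## 4. Applications to Markov chain Monte Carlo

### 4.1. Metropolis–Hastings algorithms with general targets

A Metropolis–Hastings chain is reversible, and it never moves further than its proposal. Suppose that it is irreducible and aperiodic, and that the proposed increments have uniformly bounded second moments. By Theorem 3.2, polynomial ergodicity of order $(\alpha,\beta)$ then requires

$$\pi(|x|^{\alpha+2\beta})<\infty .$$

This covers the random walk Metropolis algorithm with any finite-variance proposal, and the Metropolis-adjusted Langevin algorithm with bounded or truncated drift. The dimension is arbitrary, and the target need not be monotone, radial or regularly varying. The necessity parts of Propositions 4.1 and 4.3 of Jarner and Tweedie (2003) are the special case of a power-law target on the half-line.

Now let $\pi(x)\propto x^{-1-k}$ for large $x$ on the half-line. Let the proposed increment $Z$ have symmetric density $l(|z|)/|z|^{1+\eta}$ for large $|z|$, where $0<\eta<2$ and $l$ is normalized slowly varying. The sufficient condition $\alpha+\eta\beta<k$ comes from Jarner and Roberts (2007), and Proposition 4.2 of Jarner and Tweedie (2003) leaves the boundary $\alpha+\eta\beta=k$ undecided.

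With $Y=\lfloor|Z|\rfloor+1$, Karamata's theorem gives $T_2(t)\asymp t^\eta/l(t)$. By Theorem 3.1, polynomial ergodicity on the boundary requires

$$\int^\infty\frac{dt}{t\,l(t)^\beta}<\infty.$$

In particular it fails whenever $l$ is bounded, as for Cauchy proposals. We do not claim that this integral condition is sufficient.

### 4.2. The random walk Metropolis algorithm with Weibull-type targets

Douc *et al.* (2004) obtained stretched exponential rates for random walk Metropolis algorithms from a drift condition. Combining their criterion with Corollary 2.6 gives the exact order, also for heavy-tailed proposals.

**Proposition 4.1.** *Let $\pi(x)\propto\exp(-x^\delta)$ on $[0,\infty)$, where $0<\delta<1$. Let the proposed increment $Z$ have a symmetric density that is bounded away from zero near the origin, and suppose that $\mathsf E\min(1,Z^2/t^2)\asymp t^{-\eta}$ for some $0<\eta\le2$. Let $0<\zeta<1$. Then the random walk Metropolis chain is $(0,r)$-ergodic with $r(t)=\exp(\kappa t^\zeta)$ for some $\kappa>0$ if and only if*

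$$\zeta\le\frac{\delta}{\delta+\eta(1-\delta)}.\tag{16}$$

*Proof.* The chain is irreducible and aperiodic, and bounded intervals are small (Roberts and Tweedie 1996, Theorem 2.2). With $Y=\lfloor|Z|\rfloor+1$ we have $T_2(t)\asymp t^\eta$. By Corollary 2.6(i), ergodicity at the stated rate requires $\eta\zeta/(1-\zeta+\eta\zeta)\le\delta$, which is (16).

For the converse we use the customary drift function $V(x)=\exp(x^\delta/2)\propto\pi(x)^{-1/2}$. For $z>0$ put $v=V(x)/V(x+z)$. The proposal $x+z$ is accepted with probability $v^2$, so it contributes $v-v^2$ to $PV(x)/V(x)-1$. In particular $PV\le\frac54V$ everywhere.

If $z\le x$, the proposal $x-z$ is accepted, and by concavity of $x^\delta$ it contributes at most $v-1$. The two contributions then sum to at most $-(1-v)^2$, where $-\log v\ge\frac12\delta(2x)^{\delta-1}z$. If $z>x$, the proposal $x-z$ is rejected and $v\le\exp\{-\frac12(2^\delta-1)x^\delta\}$. Since $\mathsf P(|Z|>x)=O(x^{-\eta})$, there are positive constants $c_i$ such that, for large $x$,

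$$\frac{PV(x)}{V(x)}-1\le-c_1\mathsf E\big[\min(1,|Z|x^{\delta-1})^2;\,|Z|\le x\big]+e^{-c_2x^\delta}\le-c_3x^{-\eta(1-\delta)}.$$

Put $h=\eta(1-\delta)/\delta$. It follows that $PV+\phi\circ V\le V+K1_C$ for a bounded interval $C$, a constant $K$, and a positive, non-decreasing, concave, differentiable $\phi$ with $\phi(y)=c_4y/(\log y)^h$ for large $y$. By Proposition 2.2 and Section 2.3 of Douc *et al.* (2004), this drift condition implies that $\mathsf E_x\sum_{n<\tau_C}r_\phi(n)$ is bounded on $C$, where

$$r_\phi(n)\asymp n^{-h/(1+h)}\exp\big[\{c_4(1+h)n\}^{1/(1+h)}\big].$$

Since $1/(1+h)$ is the right-hand side of (16), the proof is complete. $\square$
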